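# Short Questionnaires and Logarithmic Scoring: Separable Survey Mechanisms without Posterior Locality

Claude

*Autonomous unpublished manuscript*

**Abstract**

A planner surveys an infinite population whose common prior, over $M$ types and $N$ states of nature, she does not know. The Bayesian Truth Serum pays respondents the logarithmic score of their posteriors, up to a common shift, with a questionnaire whose length does not grow with $N$. We ask which other proper scoring rules can be paid in this way. Fix $M$, and let responses be real vectors that depend continuously on the prior. Then smooth rules admit questionnaires of bounded length if and only if they are weighted logarithms plus remainders of bounded rank. Among real-analytic rules that treat the states symmetrically, the logarithm needs one number per respondent, and every other rule needs at least $(N-1)/M$. For these rules, the posterior locality assumed by Cvitanić, Prelec, Radas and Šikić therefore follows from the questionnaire being short. For bounded measurable rules and posteriors within a fixed factor of uniform, we also prove a version with approximate payments and finitely many bits, which needs no smoothness or continuity.

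**Key words:** Bayesian Truth Serum, proper scoring rules, universal mechanisms, message space dimension, communication complexity

## 1 Introduction

Suppose a planner wants honest answers to a multiple choice question from a large Bayesian population, and does not know its common prior. The state of nature determines the distribution of answers, and each respondent has a posterior over the $N$ possible states. The Bayesian Truth Serum (BTS) of Prelec (2004) never asks for this posterior. It asks for one of the $M$ answers and a forecast of their frequencies. Yet in equilibrium it pays each respondent the logarithm of his posterior probability of the true state, up to a shift common to everyone, however large $N$ is. Is this special to the logarithm?

Cvitanić, Prelec, Radas and Šikić (2020), henceforth CPRS, characterize BTS payoffs by incentive compatibility (IC), separation of variables (SepVr) and posterior locality (PstLoc). Locality says that payoffs ignore the probabilities given to states that did not occur. For payoffs with convergent Taylor expansions, they prove

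$$\text{IC}+\text{PstLoc}+\text{SepVr}\ \Longrightarrow\ \text{logarithmic scoring}.$$

Locality, which they identify as their crucial assumption, excludes the quadratic, spherical and ranked probability scores from the outset. CPRS also observe that non-logarithmic payoffs may require complicated questionnaires, but give no lower bound.

We prove such lower bounds, and show that they can replace locality. For analytic payoffs that are symmetric in the states, and responses continuous in the prior,

$$\text{IC}+\text{SepVr}+\text{short questionnaire}\ \Longrightarrow\ \text{logarithmic scoring}.$$

Locality and ranking by posteriors become conclusions.

In more detail, SepVr means here that a respondent with posterior $z$ receives $S_i(z)$ in state $i$, plus a term common to all respondents. The scoring rule $S$ may depend on the entire posterior. Besides declaring his type, each respondent may answer any questions the planner chooses. Our results are the following.

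1. **Classification (Theorem 3.1).** Suppose a continuously differentiable proper rule can be paid using $K$ real numbers per respondent, continuous in the prior. Then $S_i(z)=w_i\log z^i+R_i(z)$, where the derivative of $R$ has rank at most $4MK+1$. Conversely, a $C^\infty$ remainder of rank $\rho$ requires at most $2\rho+2$ numbers, provided the planner can identify the realized state. Neither bound involves $N$.

2. **Dichotomy (Theorem 3.2).** If the rule is also analytic and symmetric in the states, then either it is logarithmic and $K=1$ suffices, or $MK\ge N-1$. The lower bound holds even if the planner knows the distribution of answers in every state, and for that planner it is exact. The shortest questionnaire is then the one in which the respondents jointly write out the prior over states.

3. **Stability (Theorem 3.3).** Suppose a measurable rule bounded by one can be paid within $\varepsilon$, on average over states, using $B$ bits in total from the $M$ types. On posteriors within a fixed factor of uniform, it is then within $O(\varepsilon+\sqrt{B/N})$ of a weighted logarithm plus a choice among $2^B$ fixed payment vectors. If it is also proper and symmetric in the states, it is that close to an affine function of the logarithm.

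The logarithm is special because Bayes' rule multiplies the prior by a likelihood. The unknown prior of the realized state therefore cancels from the difference of two logarithmic scores. Our theorems show that whatever does not cancel in this way has to be communicated.

**Relationship to existing literature.** The closest work is CPRS. Our hypotheses differ from theirs, and neither characterization contains the other. For one respondent, the logarithmic score is characterized by locality in Savage (1971) and Bernardo (1979). Jiao et al. (2014) and Harremoës (2015) characterize it by invariance under sufficient statistics. We assume neither property, and the weighted rules in our classification can violate both. Cvitanić, Prelec, Radas and Šikić (2019) axiomatize BTS through pairwise transfers, and Kong and Schoenebeck (2019) interpret it through mutual information.

Miller, Resnick and Zeckhauser (2005) can use any proper rule because their planner knows the prior. Witkowski and Parkes (2012) and Cvitanić, Prelec, Riley and Tereick (2019) obtain truth-telling with short questionnaires by scoring forecasts of other answers, rather than the posterior over states. In the multi-task setting, Aznag et al. (2026) and Kong (2026) study the limits imposed by the number of samples. Our sample is infinite, and the limit is on what each respondent says.

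Measuring a mechanism by its message space goes back to Mount and Reiter (1974). Abelson (1980) bounds communication by ranks of derivatives, and Nisan and Segal (2006) treat both continuous and discrete messages. Frongillo and Kash (2021) study the report dimension needed to elicit a statistic from one agent. We borrow this point of view. We know of no earlier characterization of logarithmic scoring by communication.

Section 2 describes the model, Section 3 gives the main results, and Section 4 constructs the matching mechanisms. Section 5 concludes. The remaining proofs are in the Appendix.

## 2 Model, Definitions and Assumptions

### 2.1 The prior and the posteriors

There are $M\ge2$ types, $N\ge3$ states, and countably many risk-neutral respondents, whose types are i.i.d. given the state. The common prior is a positive matrix $Q=[q_{ki}]$, where $q_{ki}$ is the probability of type $k$ and state $i$. Write

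$$\pi^i=\sum_kq_{ki},\qquad s_k=\sum_iq_{ki},\qquad x_k^i=\frac{q_{ki}}{\pi^i},\qquad z_k^i=\frac{q_{ki}}{s_k}.$$

Thus $x^i=(x_k^i)_k$ is the distribution of types in state $i$, and we put $X=(x^1,\dots,x^N)$. The posterior $z_k=(z_k^i)_i$ of type $k$ lies in the open probability simplex $\Delta\subset\mathbb R^N$. Bayes' rule reads

$$z_k^i=\pi^i x_k^i/s_k. \tag{2.1}$$

A prior is *admissible* if the $z_k$ are distinct and the $x^i$ are distinct. Admissible priors form an open set of full measure.

Logarithms and exponentials of vectors are taken coordinatewise. We write $\mathbf 1$ for the vector of ones and $u=\mathbf 1/N$.

### 2.2 Surveys and their payoffs

Each respondent declares a type and gives a further response from a set $\mathcal A$. In equilibrium, type $k$ declares $k$ and responds $a_k(Q)$. The empirical distribution of submissions is then determined by $x^i$ and the list $a(Q)=(a_1(Q),\dots,a_M(Q))$.

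**Definition 2.1** A *survey* consists of a response set $\mathcal A$, a map $Q\mapsto a(Q)\in\mathcal A^M$ on admissible priors, and functions $f_1,\dots,f_M$. The payoff of type $k$ in state $i$ is

$$F_k^i(Q)=f_k(i,x^i,a(Q)).$$

In an *informed survey*, the payoff may instead be $f_k(i,X,a(Q))$.

We have told the planner the label $i$ of the realized state. The informed planner also knows everything about $Q$ except $\pi$. Both concessions strengthen our lower bounds. Those bounds also apply to finite populations in which respondents of one type respond alike, because expected payoffs given the state then have the above form.

Write $F_k=(F_k^i)_i$. A survey is *strictly IC* if $\langle z_k,F_k-F_j\rangle>0$ for all admissible $Q$ and $j\ne k$. It is *budget-balanced* if $\sum_kx_k^iF_k^i=0$ for all admissible $Q$ and all $i$.

A *scoring rule* is a map $S:\Delta\to\mathbb R^N$. It is *proper* if $\langle z,S(z)-S(z')\rangle\ge0$ for all $z,z'$, and *strictly proper* if equality forces $z=z'$. It is *neutral* if permuting the coordinates of $z$ permutes those of $S(z)$ in the same way. It is *logarithmic* if $S_i(z)=\lambda\log z^i+\kappa$ for constants $\lambda,\kappa$.

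**Definition 2.2 (SepVr)** A survey *implements* $S$ if, for all admissible $Q$ and all $k,j$,

$$F_k(Q)-F_j(Q)=S(z_k)-S(z_j). \tag{2.2}$$

This is the additive representation of CPRS with locality removed. They also allow dependence on the type probabilities $s$, which we treat in Remark 3.1. We do not allow $S$ itself to change with $X$ or $\pi$.

**Definition 2.3** A survey has *length* $K$ if $\mathcal A=\mathbb R^K$ and $a(Q)$ is continuous in $Q$. Let $K(S)$ be the least length of a survey implementing $S$, and $K^*(S)$ the least length of an informed survey implementing $S$.

Asking for the posterior shows that $K^*(S)\le K(S)\le N-1$. Continuity prevents a respondent from encoding the whole prior in the digits of one number. We impose no regularity on the $f_k$.

### 2.3 A family of priors

For $v\in\mathbb R^N$, put

$$p(v)=\frac{e^v}{\sum_ie^{v_i}},\qquad \Phi(v)=S(p(v)).$$

Fix distinct $\alpha_1,\dots,\alpha_M\in[0,1]$ with $\alpha_1=1$ and $\alpha_2=0$. When $v-v'$ has distinct coordinates, define a prior $Q(v,v')$ by

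$$q_{ki}\propto\exp\big(\alpha_kv_i+(1-\alpha_k)v_i'\big).$$

For this prior,

$$z_k=p\big(\alpha_kv+(1-\alpha_k)v'\big),\qquad x^i=\xi(v_i-v_i'),\qquad\text{where }\ \xi_k(t)=\frac{e^{\alpha_kt}}{\sum_je^{\alpha_jt}}. \tag{2.3}$$

It is admissible, because $v-v'$ is not constant and $\xi_1(t)/\xi_2(t)=e^t$. Also, $S(z_1)-S(z_2)=\Phi(v)-\Phi(v')$.

## 3 Possible equilibrium payoffs

### 3.1 The benchmark and other examples

By (2.1), the payoff $\log(x_k^i/s_k)$ equals $\log z_k^i-\log\pi^i$. Hence the single response $a_k=s_k$ implements the logarithmic rule. BTS recovers the ratios $s_k/s_j$ from the respondents' forecasts.

The next examples show that short questionnaires do not force exactly logarithmic payoffs if we drop neutrality, analyticity or SepVr, respectively.

**Example 3.1** For positive weights $w_i$, the rule

$$S_i(z)=w_i\log z^i-\sum_jw_jz^j$$

is strictly proper. It is known in forecast evaluation as a penalized weighted likelihood score; see Holzmann and Klar (2017). By (2.1), the two responses $s_k$ and $\langle w,z_k\rangle$ implement it.

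**Example 3.2** Let $\phi:[0,1]\to\mathbb R$ be smooth and convex, and vanish exactly on $[0,2/3]$. The rule

$$S_i(z)=\log z^i+\phi'(z^i)+\sum_j\big(\phi(z^j)-z^j\phi'(z^j)\big)$$

is strictly proper, neutral and $C^\infty$. Its non-logarithmic part depends locally on at most one coordinate. Theorem 3.1 below gives $K(S)\le4$ for every $N$.

**Example 3.3** Put $r_k^i=x_k^i/s_k$ and

$$F_k^i=r_k^i-\tfrac12\sum_l\pi^l(r_k^l)^2.$$

This is the Peer Truth Serum payment (Faltings, Jurca and Radanovic 2017) less a fee, and it has length two. It is strictly IC, since $\langle z_k,F_k-F_j\rangle=\frac12\sum_i\pi^i(r_k^i-r_j^i)^2$. It evaluates the posterior by a rule that changes with $\pi$.

### 3.2 Which rules have short questionnaires?

For a $C^1$ rule $S$ and weights $w\in\mathbb R^N$, let $R^w_i(z)=S_i(z)-w_i\log z^i$. Define the *residual rank* of $S$ by

$$\rho(S)=\min_{w}\ \max_{z\in\Delta}\ \operatorname{rank}DR^w(z),$$

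with the derivative taken along $\Delta$. By the constant rank theorem, on a dense open set the best remainder is locally a function of at most $\rho(S)$ statistics of the posterior.

**Theorem 3.1** *Let $S$ be a proper scoring rule.*

*(i) If $S$ is $C^1$, then $\rho(S)\le4MK^*(S)+1$.*

*(ii) If $S$ is $C^\infty$, then $K(S)\le2\rho(S)+2$.*

*In particular, for fixed $M$, a sequence of $C^\infty$ proper rules can be implemented with bounded length if and only if its residual ranks are bounded.*

A strictly proper $C^1$ rule is injective, so its derivative has rank $N-1$ somewhere. Hence at most $\rho(S)+1$ of the minimizing weights vanish. A strictly proper rule with a short questionnaire thus has a logarithmic term in all but a bounded number of states.

We use two lemmas, proved in the Appendix. The first is a standard dimension argument. The second is a linear algebra fact of a kind familiar from the study of cut-rank.

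**Lemma 3.1** *Let $\Psi$ be a differentiable map on an open subset of a Euclidean space, and let $a$ be a continuous map from that set to $\mathbb R^d$. If $\Psi$ is constant on each level set of $a$, then $\operatorname{rank}D\Psi\le d$ everywhere.*

**Lemma 3.2** *Let $H$ be a square matrix such that $\operatorname{rank}H[I,J]\le d$ whenever the row set $I$ and the column set $J$ are disjoint. Then $\operatorname{rank}(H-W)\le3d$ for some diagonal matrix $W$.*

**Proof of Theorem 3.1:** Part (ii) is Proposition 4.1(i). For (i), put $d=MK^*(S)$ and $A(v)=D\Phi(v)$.

Fix $\ell\in\mathbb R^N$ with distinct coordinates. By (2.3), the priors $Q(\theta+\ell,\theta)$, $\theta\in\mathbb R^N$, all have the same $X$. By (2.2), the vector $\Phi(\theta+\ell)-\Phi(\theta)$ is therefore determined by the response list. That list is a continuous function of $\theta$ with values in $\mathbb R^d$. Lemma 3.1 gives $\operatorname{rank}(A(\theta+\ell)-A(\theta))\le d$. Such $\ell$ are dense and $A$ is continuous, so

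$$\operatorname{rank}\big(A(v)-A(v')\big)\le d\qquad\text{for all }v,v'. \tag{3.1}$$

Next we use properness. For $y\in(0,\infty)^N$, let $\hat y=y/\sum_iy_i$ and $G(y)=\langle y,S(\hat y)\rangle$. We have $G(y')\ge\langle y',S(\hat y)\rangle$, with equality at $y'=y$. Since $G$ is differentiable,

$$\nabla G(y)=S(\hat y). \tag{3.2}$$

Thus $G$ is $C^2$ and $A(v)=\nabla^2G(e^v)\operatorname{diag}(e^v)$. In particular, $\operatorname{diag}(e^v)A(v)$ is symmetric, and so is $H=A(0)$.

Given a set $I$ of states, choose $v$ with $e^{v_i}=2$ on $I$ and $e^{v_i}=1$ elsewhere. Put $\Lambda=\operatorname{diag}(e^v)$ and $\Gamma=A(v)-H$. The symmetry of $\Lambda(H+\Gamma)$ says that

$$\Lambda H-H\Lambda=\Gamma^{\mathsf T}\Lambda-\Lambda\Gamma.$$

The right side has rank at most $2d$ by (3.1). The left side has zero diagonal blocks, and off-diagonal blocks $H[I,I^c]$ and $-H[I,I^c]^{\mathsf T}$. Hence $\operatorname{rank}H[I,I^c]\le d$ for every $I$.

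Lemma 3.2 and (3.1) now give a single $W=\operatorname{diag}(w)$ with $\operatorname{rank}(A(v)-W)\le4d$ for all $v$. The derivative of $R^w\circ p$ is $A(v)-W+w\,p(v)^{\mathsf T}$, which has rank at most $4d+1$. Since $p$ is a submersion onto $\Delta$, the same bound holds for $DR^w$. ∎

### 3.3 When are the payoffs exactly logarithmic?

States in a survey usually have no preassigned names, which makes neutrality natural. For analytic neutral rules we determine the informed planner's minimal length exactly.

**Theorem 3.2** *Let $S$ be proper, neutral and real-analytic on $\Delta$. If $S$ is logarithmic, then $K(S)\le1$. Otherwise:*

*(i) $K(S)\ge K^*(S)=\lceil (N-1)/M\rceil$.*

*(ii) Almost every prior $Q_0$ has a neighborhood in which any two distinct priors with the same $X$ as $Q_0$ produce different response lists, in every informed survey implementing $S$. Here the response set is arbitrary and no continuity is assumed.*

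So a planner who pays any other such rule, for instance the quadratic or the spherical score, must collect enough information to identify the prior locally.

The proof rests on the following algebraic fact, proved in the Appendix. Let $V_N=\{y\in\mathbb R^N:\sum_iy_i=0\}$.

**Lemma 3.3** *Let $N\ge2$, and let $h$ be a nonconstant homogeneous polynomial on $V_N$ that is invariant under permutations of coordinates. Then the determinant of the Hessian of $h$ on $V_N$ is not identically zero.*

**Proof of Theorem 3.2:** The logarithmic case was covered in Section 3.1, so assume $S$ is not logarithmic. Let $P$ be the orthogonal projection onto $V_N$. The matrix $A(0)=D\Phi(0)$ commutes with all permutations and annihilates $\mathbf 1$. Hence $A(0)=\lambda P$ for some $\lambda$. Put

$$R(z)=S(z)-\lambda\log z,\qquad g(y)=\langle u+y,R(u+y)\rangle\quad\text{for }u+y\in\Delta.$$

By (3.2), applied to $S$ and to the logarithm, the gradient of $g$ on $V_N$ is $\nabla g(y)=PR(u+y)$.

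If $g$ were a constant $\kappa$, then $R(z)$ would be a multiple of $\mathbf 1$. The definition of $g$ would give $R(z)=\kappa\mathbf 1$, and $S$ would be logarithmic. So $g$ is a nonconstant analytic function on a connected set. Its Taylor series at zero has a first nonconstant homogeneous term $h$, of some degree $e$. This term is permutation invariant, and

$$\det\nabla^2g(\tau y)=\tau^{(e-2)(N-1)}\big(\det\nabla^2h(y)+O(\tau)\big).$$

By Lemma 3.3, $\nabla^2g$ is invertible at some point $p(v)-u$.

Differentiating the identity $P\Phi(v)=\nabla g(p(v)-u)+\lambda Pv$ gives

$$P\big(A(v)-A(0)\big)=\nabla^2g(p(v)-u)\,Dp(v).$$

As $Dp(v)$ maps onto $V_N$, the right side has rank $N-1$. By (3.1), $MK^*(S)\ge N-1$. The matching upper bound is Proposition 4.1(ii). This proves (i).

For (ii), note that $A(v)$ is unchanged when a multiple of $\mathbf 1$ is added to $v$. We have therefore shown that some minor of order $N-1$ of

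$$C(z_1,z_2)=A(\log z_1)-A(\log z_2)$$

is a nonzero analytic function on $\Delta\times\Delta$. The map $Q\mapsto(s,z_1,\dots,z_M)$ is a diffeomorphism. So for almost every $Q_0$, the matrix $C$ has rank $N-1$ and kernel $\mathbb R\mathbf 1$.

Fix such an admissible $Q_0$, and vary $\pi$ with $X$ held fixed. By (2.1), the derivative of $\pi\mapsto S(z_1)-S(z_2)$ is the restriction of $C\operatorname{diag}(\pi)^{-1}$ to $V_N$. It is injective at $Q_0$, because $\mathbb R\pi\cap V_N=\{0\}$. The map is therefore injective nearby. By (2.2), its value is determined by the response list, so that list determines $\pi$ nearby. ∎

**Corollary 3.1** *Suppose a strictly IC survey of length $K$ implements a neutral real-analytic rule $S$, and $N>MK+1$. Then $S$ is logarithmic with $\lambda>0$, so respondents are ranked by their posterior probabilities of the true state. If the survey is also budget-balanced, its payoffs are a multiple of the BTS payoffs:*

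$$F_k^i=\lambda\Big(\log z_k^i-\sum_jx_j^i\log z_j^i\Big).$$

**Proof:** IC for the priors $Q(v,v')$ gives the properness inequality on a dense set of pairs, and hence on all pairs. By Theorem 3.2, $S$ is logarithmic. Strict IC forces $\lambda>0$, and budget balance determines the common shift. ∎

In the model of CPRS, the dimension $K$ of a response is already fixed independently of $N$. The condition $N>MK+1$ then holds for all large $N$.

**Remark 3.1** Suppose the rule $S(z;s)$ may depend on the type probabilities, as in CPRS. Fix $s$ and any admissible prior with these type probabilities. Keep its $X$ fixed, and vary $\pi$ subject to $\sum_i\pi^ix^i=s$. This removes at most $M-1$ dimensions. Lemma 3.1 on this slice gives (3.1) for $S(\cdot\,;s)$ with $d=MK+M-1$. The proofs above then give $\rho(S(\cdot\,;s))\le4(MK+M-1)+1$ for $C^1$ proper rules. Corollary 3.1 holds for $N>MK+M$, with $\lambda$ depending on $s$.

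### 3.4 Finite responses and approximate payoffs

Actual responses have finite precision, and a planner may accept small errors in payments. Put

$$\|y\|=\frac1N\sum_i|y_i|,\qquad \Delta(L)=\{z\in\Delta:\ |\log(Nz^i)|\le L\text{ for all }i\}.$$

A survey *$\varepsilon$-implements $S$ on $\Delta(L)$* if

$$\|F_k(Q)-F_j(Q)-S(z_k)+S(z_j)\|\le\varepsilon$$

for all $k,j$ and all admissible $Q$ whose posteriors lie in $\Delta(L)$. It *uses $B$ bits* if $|\mathcal A|^M\le2^B$ and each $f_k$ is Borel in $x^i$. In this subsection the planner is told the state, but not $X$.

**Theorem 3.3** *Let $L>0$, and let $S$ be a Borel scoring rule with $|S_i|\le1$ on $\Delta(4L)$. Suppose a survey using $B$ bits $\varepsilon$-implements $S$ on $\Delta(4L)$.*

*(i) There are weights with $|w_i|\le1/L$, and a set $\mathcal C\subset\mathbb R^N$ of at most $2^B$ vectors, such that for every $z\in\Delta(L)$,*

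$$\min_{c\in\mathcal C}\ \frac1N\sum_i\big|S_i(z)-w_i\log(Nz^i)-c_i\big|\le125\Big(\varepsilon+\sqrt{B/N}\Big). \tag{3.3}$$

*(ii) If $S$ is also proper and neutral, there are real constants $\lambda,\kappa$ such that for every $z\in\Delta(L)$,*

$$\|S(z)-\lambda\log(Nz)-\kappa\mathbf 1\|\le405\,e^L\Big(\varepsilon+\sqrt{B/N}\Big).$$

The proof is in the Appendix. A choice from a finite menu is what a single respondent could be offered if the state were verifiable. Part (i) says that, up to the stated error, the population adds only a weighted logarithm to such a menu.

As an illustration, take $L=1$ and the rescaled quadratic rule

$$S_i(z)=\frac{N}{2e^4}\Big(2z^i-\sum_j(z^j)^2\Big).$$

Let $N$ be divisible by three, and let $Nz^i$ take each of the values $\frac12,1,\frac32$ equally often. On these three points, $t$ is not an affine function of $\log t$. By (ii), $\varepsilon+\sqrt{B/N}$ is bounded below by a positive absolute constant. Even a small constant accuracy thus requires a number of bits proportional to $N$.

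## 4 Implementation

We now construct the questionnaires for the upper bounds, and then make the prescribed responses an equilibrium. As in Definition 2.1, the planner can identify the realized state.

**Proposition 4.1** *(i) If $S$ is $C^\infty$, then $K(S)\le2\rho(S)+2$. (ii) For every $S$, we have $K^*(S)\le\lceil(N-1)/M\rceil$.*

**Proof:** (i) Write $\rho=\rho(S)$, and let $R=R^w$ for minimizing weights $w$. We use three classical facts:

- The image of a $C^\infty$ map of rank at most $\rho$ has Hausdorff dimension at most $\rho$ (Federer 1969, 3.4.3).
- The topological dimension of a separable metric space is at most its Hausdorff dimension (Hurewicz and Wallman 1941, Chapter VII).
- A separable metric space of topological dimension at most $\rho$ embeds in $\mathbb R^{2\rho+1}$ (ibid., Chapter V).

Hence there is a continuous injection $\iota:R(\Delta)\to\mathbb R^{2\rho+1}$. Ask type $k$ for $s_k$ and $\iota(R(z_k))$. The planner can then pay

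$$w_i\log(x_k^i/s_k)+R_i(z_k)=S_i(z_k)-w_i\log\pi^i,$$

which satisfies (2.2).

(ii) Divide the questions about $\pi^1,\dots,\pi^{N-1}$ among the $M$ types. From the responses and $X$, the informed planner recovers $Q$. ∎

**Proposition 4.2** *If a survey, informed or not, implements a strictly proper rule, then its prescribed responses form a strict Bayesian Nash equilibrium, for every admissible prior, of a mechanism with the same response set and the same payoff differences. The equilibrium is budget-balanced.*

**Proof:** We use a consistency check among respondents who give the same answer, in the spirit of Radanovic and Faltings (2014). Let $\bar x$ be the limiting frequencies of the declared types. Let $\bar a_j$ be the majority response among those declaring $j$. If these are undefined, pay zero. Otherwise evaluate the $f_j$ using $\bar x$ and $\bar a$, and pay a respondent who submits $(j,\alpha)$ the amount

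$$f_j-\sum_l\bar x_lf_l-\mathbf 1_{\{\alpha\ne\bar a_j\}}.$$

The prescribed responses give a balanced budget. One deviation changes neither $\bar x$ nor $\bar a$. So the expected gain to type $k$ from submitting $(j,\alpha)$ is

$$\langle z_k,S(z_j)-S(z_k)\rangle-\mathbf 1_{\{\alpha\ne a_j(Q)\}}.$$

This is negative unless $(j,\alpha)=(k,a_k(Q))$. ∎

**Remark 4.1** Theorem 3.3(i) also has a converse, as far as communication is concerned. Suppose the left side of (3.3) is at most $\eta\in(0,1]$ on $\Delta(L)$, with $|w_i|\le1/L$. Ask type $k$ for his best element of $\mathcal C$, and for $\lfloor\log s_k/(\eta L)\rfloor$ modulo $\lceil4/\eta\rceil+2$. Since $|\log(x_k^i/s_k)|\le2L$, the planner recovers $\log s_k$ within $\eta L$. She can therefore $4\eta$-implement $S$ on $\Delta(L)$, with $\log_2|\mathcal C|+O(\log(2/\eta))$ bits per respondent.

## 5 Conclusions

Among separable payoffs, the length of the questionnaire accounts for the special position of BTS. With continuous responses, the smooth proper rules that have short questionnaires are weighted logarithms with low-rank remainders. If the rule is also neutral and analytic, only the logarithm remains. Finite responses and approximate payments lead to a similar conclusion for bounded rules, on posteriors within a fixed factor of uniform.

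Example 3.3 shows that separation of variables cannot simply be dropped. We have not classified rules that change with the state probabilities or the type distributions. Nor have we determined the best constants in Theorem 3.1, or the exact value of $K(S)$ for non-logarithmic rules.

## 6 Appendix

**Proof of Lemma 3.1:** Suppose $D\Psi(\theta)$ is injective on a subspace $Y$ of dimension $d+1$. We have

$$\Psi(\theta+y)-\Psi(\theta-y)=2D\Psi(\theta)y+o(|y|).$$

So the left side is nonzero for all $y$ on a sufficiently small sphere in $Y$ centered at zero. By the Borsuk–Ulam theorem, $a(\theta+y)=a(\theta-y)$ for some $y$ on that sphere. This contradicts the hypothesis. ∎

**Proof of Lemma 3.2:** We may assume $H$ is not diagonal. Choose disjoint $I,J$ of the largest common size $r$ for which $H[I,J]$ is invertible. Then $r\le d$. The matrix

$$E=H-H[\cdot,J]\,H[I,J]^{-1}H[I,\cdot]$$

vanishes in the rows $I$ and in the columns $J$. If $i\ne j$ both lie outside $I\cup J$, maximality gives

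$$0=\det H[I\cup\{i\},J\cup\{j\}]=\pm E_{ij}\det H[I,J].$$

Hence every nonzero off-diagonal entry of $E$ lies in a row of $J$ or a column of $I$. Let $W$ be the diagonal part of $E$. Then $\operatorname{rank}(E-W)\le2r$ and $\operatorname{rank}(H-E)\le r$, so $\operatorname{rank}(H-W)\le3d$. ∎

**Proof of Lemma 3.3:** There is no nonzero invariant linear form on $V_N$, so $h$ has degree $e\ge2$. This settles $N=2$. We proceed by induction on $N$.

The directions along which $h$ is constant form a permutation-invariant subspace. The representation on $V_N$ is irreducible and $h$ is nonconstant, so that subspace is zero.

Let $\nu=(1,\dots,1,1-N)$, so that $V_N=\mathbb R\nu\oplus V_{N-1}$. Write

$$h(t\nu+y)=\sum_{j=0}^et^{e-j}h_j(y),$$

where $h_j$ is invariant and homogeneous of degree $j$ on $V_{N-1}$. We have $h_1=0$. Since $h$ is not constant along $V_{N-1}$, there is a least $m\ge2$ with $h_m\ne0$. Put $b=e-m$. Since $h$ is not constant along $\nu$, either $h_0\ne0$ or $b>0$.

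By induction, choose $y$ with $h_m(y)\ne0$ and $\det\nabla^2h_m(y)\ne0$. At the point $\nu+\tau y$, the blocks of the Hessian of $h$ are

$$\begin{aligned}
h_{tt}&=e(e-1)h_0+b(b-1)\tau^mh_m(y)+O(\tau^{m+1}),\\
h_{yt}&=b\tau^{m-1}\nabla h_m(y)+O(\tau^m),\\
h_{yy}&=\tau^{m-2}\nabla^2h_m(y)+O(\tau^{m-1}).
\end{aligned}$$

The last block is invertible for small $\tau>0$. Euler's identities give $\nabla^2h_m(y)\,y=(m-1)\nabla h_m(y)$ and $\langle y,\nabla h_m(y)\rangle=mh_m(y)$. Using them, the Schur complement is

$$h_{tt}-h_{yt}^{\mathsf T}h_{yy}^{-1}h_{yt}=e(e-1)h_0-\frac{b(e-1)}{m-1}\,\tau^mh_m(y)+O(\tau^{m+1}).$$

This is nonzero for small $\tau>0$, because $h_0\ne0$ or $b>0$. So the Hessian is invertible there. ∎

Theorem 3.3 needs two more lemmas. The first follows at once from Hoeffding's inequality, which bounds the probability of a downward deviation $t$ of the average by $\exp(-2Nt^2/c^2)$.

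**Lemma 6.1** *Let $Y_1,\dots,Y_N$ be independent with values in $[0,c]$, and let $\bar Y$ be their average. If $\Pr(\bar Y\le\eta)\ge2^{-m}$, then $\mathbb E\bar Y\le\eta+c\sqrt{m/(2N)}$.*

The second is an averaged stability statement for Pexider's equation. It is related to Whitney's approximation inequality and to the linearity test of Blum, Luby and Rubinfeld (1993).

**Lemma 6.2** *Let $x,y$ be independent and uniform on an interval of length $l$. Let $g,h$ be bounded Borel functions, and put $\delta=\mathbb E|g(x)-g(y)-h(x-y)|$. Then there are constants $w,\gamma$ with $|w|\le2\sup|h|/l$ and $\mathbb E|g(x)-wx-\gamma|\le7\delta$.*

**Proof:** Rescale the interval to $[0,1]$. Put $r(x,y)=g(x)-g(y)-h(x-y)$. For $t\in(0,1)$, let $\omega(t)=h(t)-h(t-1)$ and

$$\mathcal E(t)=\int_0^{1-t}|r(y+t,y)|\,dy+\int_{1-t}^1|r(y+t-1,y)|\,dy.$$

Then $\int_0^1\mathcal E=\delta$. Choose $t'\in[\frac14,\frac34]$ with $\mathcal E(t')\le2\delta$, and set $w=\omega(t')$.

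Fix $t$ and write $y^*=y+t+t'-1$. The four points $y$, $y+t$, $y+t'$, $y^*$ lie in $[0,1]$ for all $y$ in an interval of length

$$\min(t,1-t,t',1-t')\ge\tfrac12\min(t,1-t).$$

Computing $g(y^*)-g(y)$ through each of the two intermediate points gives

$$\omega(t)-w=r(y+t',y)+r(y^*,y+t')-r(y+t,y)-r(y^*,y+t).$$

Integrating absolute values over $y$, we get $\frac12\min(t,1-t)|\omega(t)-w|\le\mathcal E(t)+\mathcal E(t')$. Therefore

$$\int_0^1\min(t,1-t)\,|\omega(t)-w|\,dt\le6\delta.$$

Now let $\tilde g(x)=\int_0^1g+\int_{x-1}^xh$. Since $g(x)-\tilde g(x)=\int_0^1r(x,y)\,dy$, we have $\int_0^1|g-\tilde g|\le\delta$. Also,

$$\tilde g(x)-\tilde g(\tfrac12)-w\,(x-\tfrac12)=\int_{1/2}^x(\omega-w).$$

By Fubini's theorem and the preceding estimate, this function has $L^1$ norm at most $6\delta$. ∎

**Proof of Theorem 3.3:** Put $\beta=\sqrt{B/N}$ and $T=[-2L,2L]$. If $v\in T^N$, then $p(v)\in\Delta(4L)$. For each response list $a$, let $h_i^a(t)$ be

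$$f_1(i,\xi(t),a)-f_2(i,\xi(t),a),$$

truncated to $[-2,2]$. Write $h^a(v)=(h_i^a(v_i))_i$.

Let $v,v'\in T^N$ be such that $v-v'$ has distinct coordinates. By (2.3), all posteriors of $Q(v,v')$ lie in $\Delta(4L)$. Truncation cannot increase the error, so for some $a$,

$$\|\Phi(v)-\Phi(v')-h^a(v-v')\|\le\varepsilon. \tag{6.1}$$

For each fixed $a$, the set on which (6.1) holds is Borel. Below, $v$ and $v'$ are independent and uniform on $T^N$, and $t$ is uniform on $T$.

*Step 1: the weights.* Apply (6.1) to the pair $(v,0)$. There are at most $2^B$ lists. So there are a list $a_0$ and a set $U\subset T^N$ of probability at least $2^{-B}$ such that, with $g=h^{a_0}$,

$$\|\Phi(v)-\Phi(0)-g(v)\|\le\varepsilon\qquad\text{for }v\in U. \tag{6.2}$$

Likewise, there is a list $a_1$ such that, with probability at least $2^{-3B}$, both $v,v'$ lie in $U$ and (6.1) holds with $a_1$. On this event,

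$$\|g(v)-g(v')-h^{a_1}(v-v')\|\le3\varepsilon.$$

The left side is an average of $N$ independent terms in $[0,6]$. By Lemma 6.1, its expectation is at most $3\varepsilon+8\beta$. Lemma 6.2, applied in each coordinate, gives $w_i,\gamma_i$ with $|w_i|\le1/L$ and

$$\frac1N\sum_i\mathbb E|g_i(t)-w_it-\gamma_i|\le21\varepsilon+56\beta. \tag{6.3}$$

*Step 2: the menu.* Fix any $\theta\in[-L,L]^N$, and apply (6.1) to the pair $(v,\theta)$. For some list $a$, with probability at least $2^{-2B}$, we have $v\in U$ and (6.1) holds with $a$. On this event, (6.2) gives

$$\|\Phi(\theta)-\Phi(0)-g(v)+h^a(v-\theta)\|\le2\varepsilon.$$

Again the terms are independent and lie in $[0,6]$. By Lemma 6.1, the expectation is at most $2\varepsilon+6\beta$. Combining this with (6.3),

$$\frac1N\sum_i\mathbb E\big|\Phi_i(\theta)-\Phi_i(0)-w_it-\gamma_i+h_i^a(t-\theta_i)\big|\le23\varepsilon+62\beta.$$

In the $i$-th term, condition on $t\in[\theta_i-L,\theta_i+L]$. This event has probability $\frac12$, and on it $t$ has mean $\theta_i$. Jensen's inequality yields

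$$\frac1N\sum_i|\Phi_i(\theta)-w_i\theta_i-c_i^a|\le\eta:=46\varepsilon+124\beta, \tag{6.4}$$

where

$$c_i^a=\Phi_i(0)+\gamma_i-\frac1{2L}\int_{-L}^Lh_i^a.$$

The vector $c^a$ depends on $\theta$ only through $a$. Taking $\mathcal C=\{c^a\}$ and $\theta=\log(Nz)$ proves (i).

*Step 3: neutrality.* Since $|\Phi_i(\theta)-w_i\theta_i|\le2$, we may truncate each $c_i^a$ to $[-2,2]$ in (6.4). Fix $\theta\in[-L,L]^N$. For a permutation $\sigma$, put

$$Y_a(\sigma)=\frac1N\sum_i\big|\Phi_i(\theta)-w_{\sigma(i)}\theta_i-c^a_{\sigma(i)}\big|.$$

Apply (6.4) to the rearrangements of $\theta$. By neutrality, for every $\sigma$ there is an $a$ with $Y_a(\sigma)\le\eta$. So for a uniformly random $\sigma$ and some fixed $a$, we have $\Pr(Y_a\le\eta)\ge2^{-B}$.

We use the martingale argument of Maurey (1979). Swapping two values of $\sigma$ changes $Y_a$ by at most $8/N$. Hence revealing $\sigma(1),\dots,\sigma(N)$ in turn gives a martingale with increments bounded by $8/N$. By Azuma's inequality,

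$$\Pr(Y_a\le\mathbb EY_a-\tau)\le e^{-N\tau^2/128}\qquad(\tau\ge0).$$

It follows that $\mathbb EY_a\le\eta':=\eta+10\beta$.

Let $\lambda$ be the average of the $w_i$, and put $R(z)=S(z)-\lambda\log(Nz)$. Each $\sigma(i)$ is uniform, so Jensen's inequality gives, for every $z\in\Delta(L)$, a number $c(z)$ with

$$\|R(z)-c(z)\mathbf 1\|\le\eta'. \tag{6.5}$$

*Step 4: properness.* It remains to replace $c(z)$ by a constant. For $0\le\tau\le1$, the point $z_\tau=u+\tau(z-u)$ lies in $\Delta(L)$. By properness, the function $\tau\mapsto\langle z_\tau,S(z_\tau)\rangle$ is convex, with subgradient $\langle z-u,S(z_\tau)\rangle$. The same holds for the logarithmic rule. Hence, with $\kappa=\langle u,R(u)\rangle$,

$$\langle z,R(z)\rangle-\kappa=\int_0^1\langle z-u,R(z_\tau)\rangle\,d\tau.$$

The coordinates of $z-u$ sum to zero and are at most $e^L/N$ in absolute value. By (6.5), the integral is at most $e^L\eta'$ in absolute value. Similarly, $|\langle z,R(z)\rangle-c(z)|\le e^L\eta'$. We conclude that

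$$\|R(z)-\kappa\mathbf 1\|\le(1+2e^L)\eta'\le405\,e^L(\varepsilon+\beta).\qquad∎$$
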